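\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand\reals{{\mathbb R}}
\newcommand\cC{{\mathcal C}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\begin{document}
\title{Counting spherical two-distance sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Up to similarity, $\reals^n$ contains finitely many two-distance sets with at least $n+2$ points. We show that their number is $n^{\Theta(n^2)}$, and that the same holds for the spherical ones. We also find the typical set among those whose squared distances are in ratio $(k-1):k$ with $k\le n^{1/200}$. There are $((1+o(1))n/e^2)^{n^2/6}$ such sets, and almost all of them are spherical and are formed by the incidence vectors of a partial Steiner triple system on $n+1$ vertices.
\end{abstract}
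\maketitle

\section{Introduction}
In this paper we count the two-distance sets of a given dimension. A finite set $\cC\subset\reals^n$ is a two-distance set if exactly two distances occur between its distinct points, and it is spherical if it lies on a sphere. We always scale $\cC$ so that the squared distances are $2k-2$ and $2k$, and call the real number $k>1$ its \emph{parameter}.

We first recall what is known. The largest size of a spherical two-distance set is at most $n(n+3)/2$ \cite{DGS}. Following the work of Musin \cite{Mus} and of Barg and Yu \cite{BY}, Glazyrin and Yu \cite{GY} showed that it equals $n(n+1)/2$ for $n\ge7$, unless $n+3$ is an odd square. Barg and Yu also remark that few constructions are available apart from the edge midpoints of a simplex, and that the icosahedron alone produces many inequivalent sets. This suggests two questions. How many inequivalent two-distance sets are there, and what does a typical one look like?

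Affinely independent sets come in continuous families. In contrast, Einhorn and Schoenberg \cite{ES} showed that there are finitely many similarity classes of two-distance sets with at least $n+2$ points in $\reals^n$. Let $T(n)$ be the number of these classes, $T^{\rm sph}(n)$ the number of spherical ones, and $T_k(n)$ the number of those with parameter $k$. The classes are listed for $n\le3$ in \cite{ES} and for $n=4$ by Sz\"oll\H{o}si \cite{Sz}. We know of no asymptotic results. A point is determined by its distances to an affine basis, and there are $O(n^2)$ points, so the evident upper bound is $2^{O(n^3)}$. We determine the order of the exponent.

\begin{theorem}\label{thm:A}
As $n\to\infty$,
$$
n^{(1/6-o(1))n^2}\le T^{\rm sph}(n)\le T(n)\le n^{(3+o(1))n^2}.
$$
\end{theorem}

The lower bound comes from a classical construction. A \emph{$k$-system}, or partial Steiner system, is a set of vertices together with a family of $k$-subsets, called blocks, any two of which share at most one vertex. If there are $n+1$ vertices, the incidence vectors of the blocks lie on a sphere in an $n$-dimensional affine space, and their squared distances are $2k-2$ or $2k$. We call a set similar to one of this form a \emph{Steiner set}. On the unit sphere its inner products are
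$$
a=\frac{n+1-k^2}{k(n+1-k)},\qquad b=-\frac{k}{n+1-k}.
$$
Below, ``almost all'' refers to a proportion of similarity classes that tends to $1$ as $n\to\infty$.

\begin{theorem}\label{thm:B}
{\rm(a)} For every fixed integer $k\ge3$,
$$
T_k(n)=\bigg((1+o(1))\frac{n^{k-2}}{(k-2)!\,e^{\binom k2-1}}\bigg)^{n^2/(k(k-1))},
$$
and almost all of the sets counted are Steiner sets with $(1+o(1))n^2/(k(k-1))$ points.

{\rm(b)} Among the sets counted by $T(n)$ whose parameter is at most $n^{1/200}$, almost all are Steiner sets with $k=3$. In particular, there are $((1+o(1))n/e^2)^{n^2/6}$ sets with parameter in this range.
\end{theorem}

The lower bounds in both theorems follow at once from Keevash's enumeration of designs \cite{Kee}. The upper bounds and the description of the typical set are the contribution of this paper. Theorem \ref{thm:A} holds with no condition on $k$. We have not been able to remove the condition in Theorem \ref{thm:B}(b), so the constant in the exponent of $T(n)$ remains undetermined.

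Theorem \ref{thm:A} applies to two related families. There are at most $n^{(3+o(1))n^2}$ nonisometric systems of $n+2$ or more equiangular lines in $\reals^n$. Also, the number of primitive strongly regular graphs with a nonprincipal eigenvalue of multiplicity at most $n$ is $n^{\Theta(n^2)}$. For the upper bound one projects onto the eigenspace, and for the lower bound one takes block graphs of Steiner triple systems.

\section{Positive definite matrices and Steiner systems}
The \emph{graph} of $\cC$ joins the pairs at the smaller distance. Let $A$ be its adjacency matrix and let $M=kI+A$, so that $|x-y|^2=2k-2M_{xy}$ for all $x,y\in\cC$. For weights $w,w'$ on $\cC$ with zero sum,
\begin{equation}\label{eq:gram}
\Big(\sum_x w_xx\Big)\cdot\Big(\sum_x w'_xx\Big)=w^TMw'.
\end{equation}
If $|\cC|\ge n+2$, then $\cC$ is affinely dependent, so $-k$ is the minimum of $w^TAw$ over unit vectors $w$ with zero sum. Hence the graph determines $\cC$ up to similarity \cite{ES}. We use the following known results.

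\begin{theorem}\label{thm:classical}
{\rm(a) (Bannai, Bannai and Stanton \cite{BBS}, Blokhuis \cite{Blo})} A set in $\reals^n$ with at most $s$ distances has at most $\binom{n+s}s$ points.

{\rm(b) (Larman, Rogers and Seidel \cite{LRS})} If $|\cC|>2n+3$, then $k$ is an integer and $2\le k\le(1+\sqrt{2n})/2$.
\end{theorem}

\begin{theorem}\label{thm:JMTZ}
{\rm(Jin, Milojevi\'c, Tomon and Zhang \cite[Theorem 1.2]{JMTZ})} Let $0<\gamma<1/10$ and let $d$ be sufficiently large. A graph with average degree $d$ and smallest eigenvalue at least $-d^\gamma$ contains a clique of size at least $d^{1-4\gamma}$.
\end{theorem}

There are only $2^{O(n^2)}$ graphs on at most $2n+3$ vertices, so in our estimates we may assume that $k$ is an integer.

We turn to $k$-systems. Logarithms are natural. The degree of a vertex is the number of blocks containing it, and a pair of vertices is \emph{uncovered} if no block contains it. Put
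$$
\Phi_k(v)=\frac{v^2}{k(k-1)}\log\frac{v^{k-2}}{(k-2)!\,e^{\binom k2-1}}.
$$

\begin{theorem}\label{thm:designs}
Fix $k\ge3$ and consider $k$-systems on $v$ labeled vertices, $v\to\infty$.

{\rm(a) (Keevash \cite{Kee})} If $v\equiv1\pmod{k(k-1)}$, the number of systems with no uncovered pair is $\exp(\Phi_k(v)+o(v^2))$.

{\rm(b) (Kwan, Sah and Sawhney \cite[Lemma 2.2]{KSS})} Uniformly in $m$, the number of systems with $m$ blocks and $u$ uncovered pairs is at most
$$
\exp\bigg(m\log\frac{e\binom vk}m+u\log\frac{e\binom v2}u-\binom v2+o(v^2)\bigg).
$$
\end{theorem}

If $u=\theta\binom v2$, the exponent in (b) equals $(1-\theta)\Phi_k(v)+O(v^2\theta\log(e/\theta))+o(v^2)$. Uniformly in $\theta$ we have $\theta\log(e/\theta)=o(1+\theta\log v)$. Therefore the number of systems that leave a proportion at least $\theta$ of the pairs uncovered is at most
\begin{equation}\label{eq:sharp}
\exp\big((1-\theta/2)\Phi_k(v)+o(v^2)\big).
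\end{equation}
When $k$ is not fixed we use a cruder estimate. A $k$-system has at most $m=v(v-1)/(k(k-1))$ blocks, so the number of systems is at most
\begin{equation}\label{eq:crude}
\bigg(\frac{e\binom vk}{m}\bigg)^m\le(ev^{k-2})^{v^2/(k(k-1))}.
\end{equation}
As noted in \cite{KSS}, the ratio $(k-2)/(k(k-1))$ attains its maximum $1/6$ at both $k=3$ and $k=4$. For the other integers $k\ge2$ it is at most $3/20$.

Finally, we recall how a system is recovered from the intersection graph of its blocks. Among more than $k^2$ pairwise intersecting blocks, some $k+1$ have a common vertex. A block that misses this vertex cannot meet them all. Hence
\begin{equation}\label{eq:stars}
\parbox{0.85\textwidth}{the maximal cliques of size greater than $k^2$ are exactly the sets of blocks through the vertices of degree greater than $k^2$.}
\end{equation}
Choose $v\equiv1\pmod{k(k-1)}$ with $n-k^2\le v\le n+1$. By \eqref{eq:stars}, nonisomorphic systems in Theorem \ref{thm:designs}(a) have nonisomorphic graphs. Adding isolated vertices and dividing by $v!$, we find for fixed $k\ge3$ at least
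\begin{equation}\label{eq:lower}
\exp(\Phi_k(n)-o(n^2))
\end{equation}
classes of Steiner sets with parameter $k$. The case $k=3$ is the lower bound in Theorem \ref{thm:A}.

\section{The bounds}
Throughout this section $n$ is sufficiently large.

\subsection{The general upper bound}
Let $|\cC|>2n+3$. Identify the affine hull of $\cC$ with $\reals^d$, $d\le n$, in such a way that $\cC$ contains an affine basis $x_0=0,x_1,\dots,x_d$. All squared distances in $\cC$ are even integers, so $\cC$ generates an even integral lattice $L$. We call $(k;x_0,\dots,x_d;L)$ a \emph{base} of $\cC$.

\begin{lemma}\label{lem:base}
Up to isometry there are $\exp(o(n^2\log n))$ bases.
\end{lemma}
\begin{proof}
There are $2^{O(n^2)}$ choices for $k$, $d$ and $x_0,\dots,x_d$. Any further point of $\cC$ is determined by its distances to the $x_i$, so it has at most $2^{n+1}$ possible positions. It is thus enough to show that $L$ is generated by $o(n\log n)$ points of $\cC$.

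Let $L_0$ be the lattice generated by $x_1,\dots,x_d$. Its Gram determinant is at most $(2k)^n$, and that of $L$ is a positive integer. Hence $[L:L_0]\le n^n$. Put $P=\sqrt{\log n}$. For each prime $\ell\le P$, adjoin to $L_0$ some $d$ points of $\cC$ that span $L/\ell L$. The index of the resulting lattice in $L$ has no prime factor $\ell\le P$. From now on, adjoining a point of $\cC$ that is not yet in the lattice divides the index by more than $P$. In total we use at most $n+nP+n\log n/\log P=o(n\log n)$ points.
\end{proof}

The vectors $x\in L$ with $|x|^2\le2k$ have at most $4k$ mutual distances, so there are at most $(n+1)^{4k}$ of them by Theorem \ref{thm:classical}(a). Consequently, for any $X>0$, the number of classes with $k|\cC|\le X$ is at most
\begin{equation}\label{eq:small}
(n+1)^{4X}\exp(o(n^2\log n)).
\end{equation}
Since $k|\cC|$ can be of order $n^{5/2}$, this does not suffice. Instead of listing the points one at a time, we describe all of them by $O(n^2)$ integers.

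Fix a base. Call a sequence $y_1,\dots,y_m\in L$ \emph{admissible} if all the squared distances between the $d+1+m$ points $x_i,y_r$ lie in $\{2k-2,2k\}$. Put $a_i(y)=k-|y-x_i|^2/2$, so that $a_i(y_r)\in\{0,1\}$. The \emph{moments} of the sequence are the integers
$$
\sum_{r=1}^m a_i(y_r)a_j(y_r),\qquad \sum_{r=1}^m r\,a_i(y_r)a_j(y_r),\qquad 0\le i\le j\le d.
$$

\begin{lemma}\label{lem:moments}
At most $(n+1)^m$ admissible sequences of length $m$ have given moments.
\end{lemma}
\begin{proof}
Consider the polynomial
$$
F(x,y)=\frac{(\delta-k)(\delta-k+1)}{k(k-1)},\qquad \delta=\frac{|x-y|^2}2,
$$
which is the usual tool for bounding $|\cC|$ \cite{LRS,Blo}. It satisfies $F(x,x)=1$ and vanishes on distinct terms of an admissible sequence. On $L\times L$ its numerator is a product of consecutive integers, so $F\ge0$ there. (The same observation underlies the hypermetric inequalities \cite{DL}.)

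We have $a_0(y)=k-|y|^2/2$ and $a_i(y)-a_0(y)=y\cdot x_i-|x_i|^2/2$. Thus for fixed $x$ the function $|x-y|^2$ is affine in $a_0(y),\dots,a_d(y)$, and $F(x,y)$ is a quadratic polynomial in these quantities. Since $a_i(y_r)=a_i(y_r)^2$, the moments and $m$ determine $\sum_rF(x,y_r)$ and $\sum_r rF(x,y_r)$ for every $x\in\reals^d$.

Let $(y_r)$ and $(y'_r)$ have the same moments, and put $c_{rs}=F(y'_r,y_s)\ge0$. Taking $x=y'_r$ and then $x=y_s$ gives
$$
\sum_sc_{rs}=1,\qquad \sum_s s\,c_{rs}=r,\qquad \sum_rc_{rs}=1.
$$
Hence
$$
\sum_{r,s}(r-s)^2c_{rs}=\sum_rr^2-2\sum_rr^2+\sum_ss^2=0.
$$
So $c_{rs}=0$ for $r\ne s$, and $F(y'_r,y_r)=1$ for all $r$. The equation $F=1$ means that $\delta=0$ or $\delta=2k-1$. The possible $r$th terms are therefore pairwise equidistant, and there are at most $n+1$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Only the upper bound remains. By Theorem \ref{thm:classical}(a) we have $m<n^2$. The moments of the first kind are less than $n^2$, and those of the second kind are less than $n^4$. A set with a given base and $m$ further points yields $m!$ admissible sequences. By Lemma \ref{lem:moments}, the number of sets with this base is at most
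$$
n^{6\binom{n+2}2}\sum_m\frac{(n+1)^m}{m!}\le n^{6\binom{n+2}2}e^{n+1}=n^{(3+o(1))n^2}.
$$
Lemma \ref{lem:base} completes the proof.
\end{proof}

\subsection{Sets with small parameter}
The rank of a $k$-system is the rank of its real incidence matrix, whose rows are indexed by the blocks. We show that a large set consists of a $k$-system and a few exceptional points, and that exceptional points can occur only at the expense of the rank.

\begin{proposition}\label{prop:structure}
Let $2\le k\le n^{1/200}$ be an integer. To every two-distance set $\cC\subset\reals^n$ with parameter $k$ and $|\cC|\ge n^{3/2}$ one can assign a $k$-system $H$ without isolated vertices, of rank $n+1-t$ for some $t\ge0$, so that the following hold.

{\rm(i)} If $t=0$, then $\cC$ is congruent to the set of incidence vectors of $H$.

{\rm(ii)} At most $\exp(tn^{3/4})$ similarity classes are assigned a system isomorphic to $H$.
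\end{proposition}

The vertices of $H$ will come from large cliques. This idea is due to Hoffman \cite{Hof} and was developed for graphs with fixed smallest eigenvalue by Kim, Koolen and Yang \cite{KKY}. Here $k$ may grow, $A$ may have an eigenvalue below $-k$, and we need to account for the dimension exactly.

Put
$$
K=\lceil n^{1/200}\rceil,\qquad p=K^6,\qquad q=K^{15},\qquad \varepsilon=K^{-4},
$$
so that $k^2/p\le\varepsilon$ and $k^3\varepsilon=o(1)$. The implied constants in this subsection are absolute. For nonempty $S,S'\subset\cC$, let $c_S$ be the centroid of $S$ and let $\ip S{S'}$ be the average of $M$ over $S\times S'$. We write $x$ for $\{x\}$. By \eqref{eq:gram},
\begin{equation}\label{eq:centroids}
(c_S-c_U)\cdot(c_{S'}-c_{U'})=\ip S{S'}-\ip S{U'}-\ip U{S'}+\ip U{U'}.
\end{equation}
Also $|c_S-c_U|^2\le2k$. Call two points \emph{close} if they are equal or adjacent.

\begin{lemma}\label{lem:01}
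Let $x\in\cC$, and let each of $Q,Q'$ be a clique or an independent set with at least $r$ points. Then each of $\ip xQ$ and $\ip Q{Q'}$ is within $O(k^2/r)$ of $0$ or $1$.
\end{lemma}
\begin{proof}
Put $j=4k^2$. We claim that $x$ is close to at most $j$ points of $Q$, or to all but at most $j$ of them. We may assume that $x\notin Q$, and that the sets $Q_1$ and $Q_0$ of its neighbors and non-neighbors in $Q$ are nonempty. By \eqref{eq:centroids},
$$
(x-c_{Q_0})\cdot(c_{Q_1}-c_{Q_0})\ge1,\qquad |c_{Q_1}-c_{Q_0}|^2\le \frac k{|Q_0|}+\frac k{|Q_1|}.
$$
The Cauchy--Schwarz inequality gives $\min(|Q_0|,|Q_1|)\le j$, as claimed.

Let $E$ consist of the points of $Q$ close to all but at most $j$ points of $Q'$. Let $E'$ consist of the points of $Q'$ close to at most $j$ points of $Q$. Counting the pairs in $E\times E'$ gives $|E||E'|\le j(|E|+|E'|)$, so $\min(|E|,|E'|)\le2j$. By the claim, the proportion of close pairs in $Q\times Q'$ is then within $3j/r$ of $0$ or $1$. The diagonal of $M$ changes the averages by at most $k/r$.
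\end{proof}

\begin{lemma}\label{lem:clique}
Let $S\subset\cC$ with $|S|\ge K^{70}$. If $\ip SS\ge1/p$, then $S$ contains a clique of size $q$. Otherwise it contains an independent set of size $p$.
\end{lemma}
\begin{proof}
Put $\rho=\ip SS$. The average degree in $S$ is $\rho|S|-k$, so the second statement is Tur\'an's theorem. Let $\rho\ge1/p$. The function $h(x)=\ip xS$ takes values in $[0,2]$ and has mean $\rho$ on $S$. Hence $h\ge3\rho/4$ on at least $\rho|S|/8$ points. Put $s=K^{31}$. By the pigeonhole principle there are $h_0\ge3\rho/4$ and a set $S'\subset S$ of $s$ points on which $h_0\le h\le h_0+1/s$.

The Gram matrix of the vectors $x-c_S$, $x\in S'$, has entries $M_{xy}-h(x)-h(y)+\rho$. Replacing $h$ by $h_0$ changes it by a matrix of norm at most $2$. Thus, with $J$ the all-ones matrix, the adjacency matrix of $S'$ satisfies
$$
A_{S'}\succeq(\rho/2)J-(k+2)I.
$$
The average degree in $S'$ is therefore at least $K^{24}$, and the smallest eigenvalue is at least $-(k+2)$. Theorem \ref{thm:JMTZ} with $\gamma=1/11$ gives a clique of size at least $K^{168/11}\ge q$.
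\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
Choose a maximal family $Q_1,\dots,Q_m$ of cliques of size $q$ with $\ip{Q_i}{Q_j}<1/2$ for $i\ne j$. By Lemma \ref{lem:01}, these averages are $O(k^2/q)$. By maximality, Lemma \ref{lem:01} and \eqref{eq:centroids}, for every clique $Q$ of size $q$ there is an $i$ with
\begin{equation}\label{eq:near}
\ip Q{Q_i}\ge1/2,\qquad |c_Q-c_{Q_i}|^2=O(\varepsilon).
\end{equation}
Say that $x$ is \emph{attached} to $Q_i$ if $\ip x{Q_i}\ge1/2$.

\emph{Step 1: there is an independent set of size $p$.} Suppose not. Then $m<p$. Indeed, if we pick a random point from each of $p$ of the cliques, the expected number of close pairs is $O(p^2k^2/q)<1$. By \eqref{eq:near}, every clique of size $q$ contains a point attached to some $Q_i$. So Lemma \ref{lem:clique} shows that fewer than $K^{70}$ points are attached to no $Q_i$.

Let $x$ be attached to $Q=Q_i$, and let $S$ be the set of points attached to $Q$ and not close to $x$. If $S\neq\emptyset$, then
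$$
(x-c_Q)\cdot(c_S-c_Q)=-1+O(\varepsilon),\qquad |c_S-c_Q|^2\le k/|S|+O(\varepsilon),
$$
and Cauchy--Schwarz gives $|S|\le3k^2$. The points attached to $Q$ can thus be partitioned greedily into $3k^2+1$ cliques, each of size at most $n+1$. Hence $|\cC|\le K^{70}+p(3k^2+1)(n+1)<n^{3/2}$, a contradiction.

\emph{Step 2: coordinates.} Let $D$ be an independent set of size $p$. Move the origin to $c_D$ and put $e_i=c_{Q_i}$. Since $0\le|e_i|^2=1-2\ip D{Q_i}+O(\varepsilon)$, Lemma \ref{lem:01} gives $\ip D{Q_i}=O(\varepsilon)$. Let $\tau_x\in\{0,1\}$ be the integer nearest to $\ip xD$. Define integer matrices
$$
G_{xy}=M_{xy}-\tau_x-\tau_y,\qquad
B_{xi}=\begin{cases}1-\tau_x&\text{if $x$ is attached to $Q_i$,}\\-\tau_x&\text{otherwise.}\end{cases}
$$
By \eqref{eq:centroids} and Lemma \ref{lem:01},
$$
x\cdot y=G_{xy}+O(\varepsilon),\qquad x\cdot e_i=B_{xi}+O(\varepsilon),\qquad e_i\cdot e_j=\delta_{ij}+O(\varepsilon).
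$$
Fewer than $k$ points have $\tau_x=1$, because the sum of $k$ such points would have squared length at most $k(k-2)-k(k-1)+o(1)<0$. Each row $B_x$ has at most $k$ nonzero entries, because subtracting $k+1$ nonzero terms $B_{xi}e_i$ from $x$ would leave a vector of squared length $G_{xx}-(k+1)+o(1)<0$.

Put $R=G-BB^T$ and $r_x=x-\sum_iB_{xi}e_i$. Then
$$
r_x\cdot e_i=O(k\varepsilon),\qquad r_x\cdot y=R_{xy}+O(k\varepsilon),\qquad |r_x|^2=R_{xx}+O(k^2\varepsilon).
$$
As $R$ is integral, $0\le R_{xx}\le k$ and $|R_{xy}|\le k$. If $R_{xx}=0$, then $|r_x||y|=O(\sqrt{k^3\varepsilon})=o(1)$, so the whole row $R_x$ vanishes.

\emph{Step 3: each row of $R$ has at most $\Delta=3K^{70}$ nonzero entries.} Fix $x$ and suppose that $S=\{y:\tau_y=0,\ R_{xy}\ge1\}$ has at least $K^{70}$ points. Since $r_x\cdot c_S\ge1-o(1)$, we have
$$
\ip SS=|c_S|^2+O(\varepsilon)\ge1/(3k)\ge 1/p.
$$
By Lemma \ref{lem:clique}, $S$ contains a clique $Q$ of size $q$, and $r_x\cdot c_Q\ge1-o(1)$. But \eqref{eq:near} gives $r_x\cdot c_Q=r_x\cdot e_i+O(\sqrt{k\varepsilon})=o(1)$, a contradiction. The entries $R_{xy}\le-1$ are treated in the same way, and there are fewer than $k$ points with $\tau_y=1$.

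\emph{Step 4: the system $H$.} Let $Y=\{x:\tau_x=R_{xx}=0\}$ and $Z=\cC\setminus Y$. For $x\in Y$ the row $B_x$ is a $0/1$ vector with $k$ ones. For distinct $x,y\in Y$ we have $B_x\cdot B_y=A_{xy}\le1$. These rows, with the zero columns omitted, define $H$. Write its rank as $n+1-t$.

We have the exact identity $G_{xx}+G_{yy}-2G_{xy}=|x-y|^2$. Suppose that $R$ restricted to $Z'\subset Z$ is diagonal with positive diagonal entries. Then $Y\cup Z'$ is congruent to the set of vectors $(B_x,\sqrt{R_{xx}}f_x)$, where the $f_x$ are orthonormal. The rows indexed by $Y$ have coordinate sum $k$, so this set has affine dimension $n-t+|Z'|$. Hence $t\ge|Z'|\ge0$. Choosing $Z'$ greedily and using Step 3, we see that at most $\Delta t$ points have $R_{xx}>0$.

Any other point $z\in Z$ has $\tau_z=1$ and $R_z=0$. Then $Y\cup\{z\}$ is congruent to the corresponding set of rows of $B$. The row $B_z$ has coordinate sum at most $0$, so this set has affine dimension $n-t+1$, which forces $t\ge1$. In all cases $|Z|\le(\Delta+k)t$, and (i) follows.

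The graph of $\cC$ is recovered from $H$ if for every $z\in Z$ we record $\tau_z$ and the nonzero entries of $B_z$ and $R_z$. Fewer than $n^3$ rows and columns are involved. The number of possibilities is $n^{O(\Delta^2t)}$, and $\Delta^2=O(n^{0.7})$. This proves (ii).
\end{proof}

\subsection{Calculation of the number of sets}
We now prove Theorem \ref{thm:B}. By \eqref{eq:small}, only $\exp(o(n^2\log n))$ classes have $k\le n^{1/200}$ and $|\cC|<n^{3/2}$. In view of \eqref{eq:lower} we may disregard them. Let $H$ be the system assigned to $\cC$ by Proposition \ref{prop:structure}. For a set $U$ of vertices, let $H_U$ denote the system on $U$ formed by the blocks contained in $U$.

Suppose that the coordinate vectors of all vertices in a set $W$ belong to the row space of $H$. Then
\begin{equation}\label{eq:outside}
H\text{ has at most }k(n+1-|W|)\text{ vertices outside }W.
\end{equation}
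To see this, choose blocks one by one, each containing a vertex that lies neither in $W$ nor in an earlier block, until no such vertex is left. These blocks are linearly independent modulo $\reals^W$, so there are at most $n+1-|W|$ of them.

\subsubsection{The exponent}
By \eqref{eq:outside} with $W=\emptyset$, the system $H$ has at most $k(n+1)$ vertices. Let $U$ be the set of those of degree at least $\sqrt n$. Normalize the corresponding columns of the incidence matrix to unit length. Their Gram matrix has trace $|U|$ and rank at most $n+1$. A vertex of degree $d$ shares a block with $(k-1)d$ others, so the squares of the entries in each row add up to at most $1+k/\sqrt n$. Cauchy--Schwarz applied to the eigenvalues gives
$$
|U|\le v:=\lfloor(n+1)(1+k/\sqrt n)\rfloor.
$$
At most $k(n+1)\sqrt n$ blocks are not contained in $U$, and they can be chosen in $n^{O(k^2n^{3/2})}$ ways. Add isolated vertices to $H_U$ so that it has $v$ vertices. By Proposition \ref{prop:structure}(ii), each such system corresponds to at most $\exp(o(n^2))$ classes $\cC$.

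For fixed $k\ge3$ we have $\Phi_k(v)=\Phi_k(n)+o(n^2)$. So \eqref{eq:sharp} with $\theta=0$ and \eqref{eq:lower} give
$$
\log T_k(n)=\Phi_k(n)+o(n^2),
$$
which is the formula in Theorem \ref{thm:B}(a).

\subsubsection{The typical set}
Fix $k\ge3$ and a small $\eta>0$, and put $\theta=\eta/\log n$. The implied constants now depend only on $k$. By \eqref{eq:sharp}, for all but $o(T_k(n))$ classes the system $H_U$ leaves a proportion less than $\theta$ of its $\binom v2$ pairs uncovered. We consider only these classes.

Let $U_1$ be the set of vertices that lie in at most $n/(4k)$ uncovered pairs of $H_U$. It omits $O(\theta n)$ of the $v$ vertices. On passing to $H_{U_1}$, each vertex of $U_1$ loses $O(\theta n)$ blocks. So in $H_{U_1}$ every vertex $i$ lies in at most $n/(3k)$ uncovered pairs and has degree $d_i\ge n/k$. The Gram matrix of the columns of $H_{U_1}$ is $J+\operatorname{diag}(d_i-1)-E$, where $E$ is the adjacency matrix of the uncovered pairs. This matrix is positive definite, because $\operatorname{diag}(d_i-1)-E$ is strictly diagonally dominant. Hence the blocks of $H_{U_1}$ span $\reals^{U_1}$.

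Let $W\supset U_1$ be the set of all vertices whose coordinate vectors lie in the row space of $H$, and write $|W|=n+1-s$. Then $t\le s=O(\theta n)$, and all but $O(\theta n)$ vertices of $H_W$ have degree at least $n/k$. If $s=0$, then $\cC$ is a Steiner set by \eqref{eq:outside} and Proposition \ref{prop:structure}(i), and it has $(1+o(1))n^2/(k(k-1))$ points. It remains to show that $s\ge1$ is rare.

Let $s\ge1$. By \eqref{eq:outside}, at most $ks$ vertices lie outside $W$. By the definition of $W$, no block has exactly one vertex outside $W$. So at most $(ks)^2$ blocks are not contained in $W$. The isomorphism type of $H_W$ therefore leaves at most
\begin{equation}\label{eq:cost}
n^{O(s^2)}\exp(sn^{3/4})=\exp(O(\eta sn))
\end{equation}
possibilities for $\cC$. Let $N_s$ be the number of isomorphism types of $H_W$ that occur. We bound $N_s$ by making many Steiner sets from each type.

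First, $H_W$ has at most $\exp(O(\eta n))$ automorphisms. Select its vertices independently with probability $n^{-1/3}$. The blocks through a given vertex are disjoint apart from that vertex. Since $k\ge3$, each of them contains two other selected vertices with probability at least $n^{-2/3}$. With probability tending to $1$, at most $2n^{2/3}$ vertices are selected and every vertex of degree at least $n/k$ lies in two such blocks. An automorphism that fixes the selected vertices fixes these two blocks, and hence their common vertex. So an automorphism is determined by the images of $2n^{2/3}+O(\theta n)$ vertices, as required.

Now choose vertices $w_1,\dots,w_s$ of $H_W$ of degree at least $n/k$, and add new vertices $w'_1,\dots,w'_s$. For each $i$, replace $w_i$ by $w'_i$ in an arbitrary subset of the blocks through $w_i$. This gives at least $2^{sn/k}$ different $k$-systems on $n+1$ vertices, each with a marked list of pairs $(w_i,w'_i)$. Identifying the paired vertices restores $H_W$. Hence an isomorphism of marked systems induces an isomorphism of the original systems and is determined by it. We obtain at least $N_s2^{sn/k}\exp(-O(\eta n))$ nonisomorphic marked systems.

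Each of them defines a Steiner set counted by $T_k(n)$. By \eqref{eq:stars}, the graph of this set determines the blocks through each vertex of degree greater than $k^2$. There are $O(\theta n)$ other vertices, and the blocks through them can be specified in $\exp(O(\eta n))$ ways. The marks can be specified in at most $(n+1)^{2s}$ ways. Therefore
$$
N_s\le T_k(n)\,2^{-sn/k}\exp(O(\eta sn)).
$$
Multiply by \eqref{eq:cost} and sum over $s\ge1$. If $\eta$ is small enough in terms of $k$, the sum is $o(T_k(n))$. This proves Theorem \ref{thm:B}(a).

\subsubsection{Results for varying $k$}
By \eqref{eq:crude} and the reduction to $H_U$, the parameters $k=2$ and $5\le k\le n^{1/200}$ together account for at most $n^{(3/20+o(1))n^2}$ classes. The parameters $3$ and $4$ are separated only by the second term of the exponent:
$$
\Phi_3(n)=\frac{n^2}6\log\frac n{e^2},\qquad \Phi_4(n)=\frac{n^2}6\log\frac n{\sqrt2\,e^{5/2}}.
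$$
Thus the parameters $k\le n^{1/200}$ other than $3$ contribute $o(T_3(n))$ classes, and Theorem \ref{thm:B}(b) follows from part (a). \qed

\medskip
By \eqref{eq:small}, the sets with at most $n^2/(25k)$ points are negligible compared with $T_3(n)$, whatever their parameter. To decide whether almost all two-distance sets come from partial Steiner triple systems, it therefore remains to count those with $k>n^{1/200}$ and more than $n^2/(25k)$ points. Such sets exist, for instance those obtained from de Caen's equiangular lines \cite{dC}. For them we have only the bound of Theorem \ref{thm:A}.

\begin{thebibliography}{99}
\bibitem{BBS} E. Bannai, E. Bannai and D. Stanton, \emph{An upper bound for the cardinality of an $s$-distance subset in real Euclidean space, II}, Combinatorica 3 (1983), 147--152.
\bibitem{BY} A. Barg and W.-H. Yu, \emph{New bounds for spherical two-distance sets}, Exp. Math. 22 (2013), 187--194.
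\bibitem{Blo} A. Blokhuis, \emph{Few-distance sets}, CWI Tract 7, Amsterdam, 1984.
\bibitem{dC} D. de Caen, \emph{Large equiangular sets of lines in Euclidean space}, Electron. J. Combin. 7 (2000), R55.
\bibitem{DGS} P. Delsarte, J. M. Goethals and J. J. Seidel, \emph{Spherical codes and designs}, Geom. Dedicata 6 (1977), 363--388.
\bibitem{DL} M. Deza and M. Laurent, \emph{Geometry of cuts and metrics}, Springer, 1997.
\bibitem{ES} S. J. Einhorn and I. J. Schoenberg, \emph{On Euclidean sets having only two distances between points I, II}, Indag. Math. 28 (1966), 479--504.
\bibitem{GY} A. Glazyrin and W.-H. Yu, \emph{Upper bounds for $s$-distance sets and equiangular lines}, Adv. Math. 330 (2018), 810--833.
\bibitem{Hof} A. J. Hoffman, \emph{On spectrally bounded graphs}, in: A survey of combinatorial theory, North-Holland, 1973, 277--283.
\bibitem{JMTZ} Z. Jin, A. Milojevi\'c, I. Tomon and S. Zhang, \emph{From small eigenvalues to large cuts, and Chowla's cosine problem}, arXiv:2509.03490.
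\bibitem{Kee} P. Keevash, \emph{Counting designs}, J. Eur. Math. Soc. 20 (2018), 903--927.
\bibitem{KKY} H. K. Kim, J. H. Koolen and J. Y. Yang, \emph{A structure theory for graphs with fixed smallest eigenvalue}, Linear Algebra Appl. 504 (2016), 1--13.
\bibitem{KSS} M. Kwan, A. Sah and M. Sawhney, \emph{Enumerating matroids and linear spaces}, arXiv:2112.03788.
\bibitem{LRS} D. G. Larman, C. A. Rogers and J. J. Seidel, \emph{On two-distance sets in Euclidean space}, Bull. London Math. Soc. 9 (1977), 261--267.
\bibitem{Mus} O. R. Musin, \emph{Spherical two-distance sets}, J. Combin. Theory Ser. A 116 (2009), 988--995.
\bibitem{Sz} F. Sz\"oll\H{o}si, \emph{The two-distance sets in dimension four}, arXiv:1806.07861.
\end{thebibliography}
\end{document}
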